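\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\vphi}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Phase Retrieval from Two Defocused Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that two defocused images determine every square integrable wave in a slit, up to global phase, if and only if their Fresnel numbers differ by at most one. Beyond this threshold we construct counterexamples of any finite smoothness. Below it, $2s$ equally spaced images determine every partially coherent wave with $s$ modes.
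\end{abstract}

\maketitle

\section{Introduction}
A detector records the intensity of a wave and loses its phase. One Fourier intensity does not determine a signal, so two is the least number one can hope for. For signals of finite length this number is attained. Philipp \cite{p}, following Bodmann and Hammen \cite{bh}, showed that $4N-4$ values of $|p|$ and $|p'|$ on the unit circle determine a polynomial $p$ of degree less than $N$, up to global phase. His algorithm starts at the two extreme coefficients of $p$ and moves inwards, solving a $2\times2$ system at each step.

In optics the signal is a function on an aperture, and the usual way to obtain a second intensity is to move the detector. Write $\wh f(\xi)=\int f(x)e^{ix\xi}\,dx$. The {\em image of $f\in L^2(-1,1)$ with defocus $t\in\R$} is
$$
I_tf(\xi):=\left|\int_{-1}^1f(x)e^{itx^2}e^{ix\xi}\,dx\right|^2,\quad\xi\in\R.
$$
Up to scaling, this is the paraxial intensity at distance $z$ behind a slit of half-width $a$, where $t/\pi=a^2/(\lambda z)$ is the Fresnel number at wavelength $\lambda$. It is also the squared modulus of a fractional Fourier transform of $f$. Reconstruction from two such images was proposed by Misell \cite{m} in 1973 for electron microscopy, and it underlies wavefront sensing by phase diversity \cite{g}. Two questions arise:
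\begin{itemize}
\item[(a)] Do two images determine {\em every} $f\in L^2(-1,1)$?
\item[(b)] How many images determine every incoherent sum of $s$ such waves?
\end{itemize}

Question (a) was studied in \cite{dhf,h,hf} under regularity assumptions on $f$. In \cite{dhf,hf} it is turned into a system of Volterra equations which is solved from the edges of the aperture inwards, much as in \cite{p}. This requires control of $f$ at the ends of its support, where a general function may oscillate or vanish to infinite order. Jaming \cite{j} proved that an infinite sequence of images determines every compactly supported function, and that two suffice within special classes, such as finite Hermite expansions. Without a support condition no finite number of images suffices \cite{fh}, although three specially designed masks do \cite{jr}, and so do two specially designed unitary operators \cite{lopt}. Our main theorem answers (a) completely.

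\begin{thm}\label{t:main}
Let $t_1\neq t_2$ and $\kappa:=|t_1-t_2|$.
\begin{itemize}
\item[(i)] If $\kappa\le\pi$, then $I_{t_1}f$ and $I_{t_2}f$ determine every $f\in L^2(-1,1)$, up to a global phase factor.
\item[(ii)] If $\kappa>\pi$, then for every $n\in\N$ there are linearly independent $f,g\in C^n(\R)$, supported in $(-1,1)$, with $I_{t_1}f=I_{t_1}g$ and $I_{t_2}f=I_{t_2}g$.
\end{itemize}
\end{thm}

Thus the threshold is one Fresnel number, or half a wave of defocus at the edge of the aperture. Multiplying $f$ by a chirp, we may and shall assume that $t_1=0$ and $t_2=\kappa$. The pair constructed for (ii) also has the same image at $t=-\kappa$. Hence the symmetric focal series $t=-\kappa,0,\kappa$ has the same threshold.

For $\kappa<\pi$, part (i) is a special case of the next theorem, which also addresses (b).

\begin{thm}\label{t:masks}
Let $m$ be an entire function of finite order. Assume that for every $h\in(0,2]$ the function
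$$
\tau_h(x):=m(x)\ol{m(x-h)}
$$
is injective on $[h-1,1]$ and that $\tau_h'$ has no zero there. If $f_1,\ldots,f_s,g_1,\ldots,g_s\in L^2(-1,1)$ satisfy
$$
\sum_{j=1}^s\big|\wh{m^lf_j}\big|^2=\sum_{j=1}^s\big|\wh{m^lg_j}\big|^2\quad\text{on }\R,\qquad l=0,\ldots,2s-1,
$$
then $\sum_jf_j(x)\ol{f_j(y)}=\sum_jg_j(x)\ol{g_j(y)}$ almost everywhere.
\end{thm}

The choice $m(x)=x+1$, $s=1$ is the continuous counterpart of the theorem in \cite{p}. The choice $m(x)=e^{i\kappa x^2}$ with $0<\kappa<\pi$ shows that $2s$ images with spacing $\kappa$ determine the mutual intensity of every wave with $s$ modes. Both theorems concern one space dimension and exact data; we prove no stability estimate.

The model for our uniqueness proof is a fact about matrices: the outermost nonzero diagonal of a matrix of rank $N$ has at most $N$ nonzero entries. It was used in \cite{cmw,fs}, and for $N=2$ it explains the algorithm in \cite{p}. Lemma \ref{l:edge} below is a version of this fact for integral kernels, whose diagonals are null sets. It is obtained by translating Laplace transforms to infinity. The counterexample consists of two decaying solutions of one linear equation with a sparse potential, in the spirit of \cite{nw,pe}. The main difficulty there is to give both solutions compact support.

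In Section \ref{s:masks} we prove Theorem \ref{t:masks}, and in Section \ref{s:unique} we deduce Theorem \ref{t:main}(i). Section \ref{s:example}, which is independent of the others, contains the proof of Theorem \ref{t:main}(ii).

\section{Proof of Theorem \ref{t:masks}}\label{s:masks}
Let $\cL$ be the set of Laplace transforms $F(z)=\int f(x)e^{xz}\,dx$ of nonzero, compactly supported, integrable functions $f$, and put $b(F):=\max\supp f$. Each $F\in\cL$ is entire of exponential type, so it has $O(R)$ zeros in $|z|\le R$. We use the following consequence of the theorems of Paley--Wiener and Ahlfors--Heins (see \cite{ah} and \cite[Chapters 6, 7]{b}): for every $\theta\in(-\pi/2,\pi/2)$,
\begin{equation}\label{e:ah}
\limsup_{t\to\infty}\,t^{-1}\log|F(te^{i\theta})|=b(F)\cos\theta,
\end{equation}
and for almost every such $\theta$ the upper limit is a limit. In the first two lemmas, $p\in(1,2)$ is fixed.

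\begin{lem}\label{l:regular}
For every finite set $\cF\subset\cL$ there are points $\zeta_n$ with $\Re\zeta_n\to\infty$ such that each $F\in\cF$ satisfies $F(\zeta_n)\ne0$ and
\begin{itemize}
\item[(i)] $\log|F(\zeta_n)|=(b(F)+o(1))\Re\zeta_n$;
\item[(ii)] $\sum_a|a|^{-p}\to0$, where $a$ runs through the zeros of $F(\zeta_n+\cdot)$, with multiplicity;
\item[(iii)] $(F'/F)(\zeta_n+z)\to b(F)$ and $F(\zeta_n+z)/F(\zeta_n)\to e^{b(F)z}$, locally uniformly in $z$.
\end{itemize}
\end{lem}
\begin{proof}
Choose $\theta$ so that \eqref{e:ah} is a limit for all $F\in\cF$. The function
$$
u(z):=\log\|f\|_1+b(F)\Re z-\log|F(z)|
$$
is nonnegative and superharmonic for $\Re z>0$, and $u(ne^{i\theta})=o(n)$.

If $v\ge0$ is superharmonic in $|z|<R$, then the mean of $v+R|\nabla v|$ over $|z|<R/2$ is at most $Cv(0)$. By the Riesz decomposition it suffices to check this for positive harmonic functions and for Green functions. For the former, and for Green functions with pole outside $|z|\le3R/4$, it follows from Harnack's inequality. The other Green functions have $v(0)\ge\log(4/3)$, and the mean is bounded by a constant.

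Let $D_n$ be the disc with centre $ne^{i\theta}$ and radius $\frac n2\cos\theta$. It follows that the means of $u/n$ and of $|\nabla u|=|F'/F-b(F)|$ over $D_n$ tend to zero. The mean of $\zeta\mapsto\sum_{F(a)=0}|a-\zeta|^{-p}$ over $D_n$ is $O(n^{1-p})$. Add these three functions for all $F\in\cF$, and choose $\zeta_n\in D_n$ where the sum does not exceed its mean. This gives (i), (ii), and $(F'/F)(\zeta_n)\to b(F)$. By Hadamard's factorization,
\begin{equation}\label{e:had}
\frac{F'}{F}(\zeta_n+z)=\frac{F'}{F}(\zeta_n)+\sum_a\frac{z}{a(z-a)},
\end{equation}
with $a$ as in (ii). Hence (iii) follows from (ii).
\end{proof}

We call such a sequence {\em regular} for $\cF$. If $F_1,\ldots,F_N\in\cL$ are linearly independent, then the Wronskians $W_j:=W(F_1,\ldots,F_j)$ belong to $\cL$. With $W_0:=1$ and $b(W_0):=0$, we call the numbers $\alpha_j:=b(W_j)-b(W_{j-1})$ the {\em exponents} of $F_1,\ldots,F_N$.

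\begin{lem}\label{l:limit}
Let $F_1,\ldots,F_N\in\cL$ be linearly independent transforms of functions supported in $[A,B]$. Then their exponents lie in $[A,B]$. Moreover, let $(\zeta_n)$ be regular for $W_1,\ldots,W_N$, and let $\Phi_{n,0},\ldots,\Phi_{n,N-1}$ be the linear combinations of the $F_j(\zeta_n+\cdot)$ with $\Phi_{n,k}^{(l)}(0)=\delta_{kl}$ for $k,l<N$. Then each $\Phi_{n,k}$ converges locally uniformly to a solution of
\begin{equation}\label{e:ode}
(\partial-\alpha_N)\cdots(\partial-\alpha_1)\Phi=0,
\end{equation}
and there is a constant $C$ such that
\begin{equation}\label{e:der}
|\Phi_{n,k}^{(l)}(0)|\le C^{l}\,l^{\,l(1-1/p)}\quad\text{for all }n,\ k,\text{ and }l\ge1.
\end{equation}
\end{lem}
\begin{proof}
Put $\rho_j:=W_j/W_{j-1}$ and $\lambda_j:=\rho_j'/\rho_j$. Induction on $j$ gives the classical factorization
\begin{equation}\label{e:frob}
(\partial-\lambda_j)\cdots(\partial-\lambda_1)\Phi=W(F_1,\ldots,F_j,\Phi)/W_j.
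\end{equation}
So the span of the $F_j$ consists of the first components of the solutions of
\begin{equation}\label{e:sys}
\Psi_j'=\lambda_j\Psi_j+\Psi_{j+1},\quad j=1,\ldots,N,\qquad\Psi_{N+1}=0.
\end{equation}
By Lemma \ref{l:regular}(iii), $\lambda_j(\zeta_n+z)\to\alpha_j$ locally uniformly. This proves the convergence of $\Phi_{n,k}$, and it shows that the corresponding vectors $\Psi(\zeta_n)$ are bounded.

Apply Gronwall's inequality to \eqref{e:sys} on each ray from $\zeta_n$ which avoids the zeros of the $W_j$. Then use \eqref{e:had} and average over the rays. For $R\ge1$ this yields
$$
\int_0^{2\pi}\log^+|\Phi_{n,k}(Re^{i\theta})|\,d\theta\le CR+C\sum_a\int_{|z|<R}\frac{dA(z)}{|a||z-a|},
$$
where $a$ runs through the zeros of all $W_j(\zeta_n+\cdot)$ and $dA$ is area measure. Each integral is at most $C\min\{R/|a|,R^2/|a|^2\}\le C(R/|a|)^p$. By Lemma \ref{l:regular}(ii), the right hand side is at most $CR^p$. Since $\Phi_{n,k}$ is entire, subharmonicity gives $|\Phi_{n,k}(z)|\le Ce^{C|z|^p}$. Cauchy's estimate on $|z|=l^{1/p}$ now proves \eqref{e:der}.

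By \eqref{e:frob} we have $\rho_j=(\partial-\lambda_{j-1})\cdots(\partial-\lambda_1)F_j$. Hence $|\rho_j(\zeta_n)|\le Ce^{B\Re\zeta_n}$, and Lemma \ref{l:regular}(i) gives $\alpha_j\le B$.

For the lower bound, take a ray on which \eqref{e:ah} is a limit for all Wronskians. Far out on this ray, $|\rho_i(z)|=e^{(\alpha_i+o(1))\Re z}$ for all $i$. Put $\Psi_i:=0$ for $i>j$, $\Psi_j:=\rho_j$, and $\Psi_i:=\rho_i\int\Psi_{i+1}/\rho_i$ for $i<j$. Here we integrate from infinity if $\alpha_j<\alpha_i$, and from a finite point otherwise. This is a nonzero solution of \eqref{e:sys}, and inductively $|\Psi_i(z)|\le e^{(\alpha_j+o(1))\Re z}$. So $\Psi_1$ is a nonzero combination of $F_1,\ldots,F_N$, and \eqref{e:ah} gives $A\le b(\Psi_1)\le\alpha_j$.
\end{proof}

\begin{lem}\label{l:edge}
Let $K(x,y)=\sum_{j=1}^Nf_j(x)g_j(y)$ be nonzero, where $f_j,g_j$ are integrable and supported in a compact interval $I$. Put $h:=\max\{x-y:(x,y)\in\supp K\}$. Let $\mathcal M$ be a finite set of entire functions of finite order such that
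\begin{equation}\label{e:null}
\iint m(x)\ol{m(y)}K(x,y)e^{i(x-y)\xi}\,dx\,dy=0,\quad\xi\in\R,\ m\in\mathcal M.
\end{equation}
Then there is a nonzero functional
$$
\mu(w)=\sum_\nu\sum_{k<N_\nu}c_{\nu k}\,w^{(k)}(x_\nu),\qquad x_\nu\in I\cap(I+h),\quad\sum_\nu N_\nu\le N,
$$
which annihilates $x\mapsto m(x)\ol{m(x-h)}$ for every $m\in\mathcal M$.
\end{lem}
\begin{proof}
There is $c>0$ such that the Taylor coefficients of each $m\in\mathcal M$ satisfy $|m_l|\le C^ll^{-cl}$ for $l\ge1$. Fix $p\in(1,2)$ with $1-1/p<c$. Decreasing $N$, we may assume that the $f_j$ are linearly independent, and likewise the $g_j$. Write
$$
P(z,w):=\iint K(x,y)e^{xz-yw}\,dx\,dy=\sum_{j=1}^NF_j(z)G_j(w).
$$
Let $\alpha_j\in I$ and $\beta_j\in-I$ be the exponents of the $F_j$ and the $G_j$, respectively. Let $V$ and $V'$ be the corresponding solution spaces of \eqref{e:ode}. Choose $\varepsilon>0$ such that no sum $\alpha_i+\beta_j$ lies in $(h-\varepsilon,h)$.

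The function $D_{kl}(\zeta):=\partial_z^k\partial_w^lP(\zeta,\zeta)$ is the Laplace transform of
$$
t\mapsto\int x^k(t-x)^lK(x,x-t)\,dx.
$$
So either $D_{kl}=0$, or $D_{kl}\in\cL$ and $b(D_{kl})\le h$. By the Weierstrass approximation theorem, one of these functions, say $D^*$, satisfies $b(D^*)>h-\varepsilon$.

Let $(\zeta_n)$ be regular for both families of Wronskians, for $D^*$, and for the nonzero $D_{kl}$ with $k,l<N$. With the two bases from Lemma \ref{l:limit} we have
\begin{equation}\label{e:expand}
P(\zeta_n+z,\zeta_n+w)=\sum_{k,l<N}D_{kl}(\zeta_n)\Phi_{n,k}(z)\widetilde\Phi_{n,l}(w).
\end{equation}
Pass to a subsequence along which the largest of the numbers $|D_{kl}(\zeta_n)|$, $k,l<N$, is always attained by the same function $D$, and along which $D_{kl}(\zeta_n)/D(\zeta_n)\to d_{kl}$. After division by $D(\zeta_n)$, the functions \eqref{e:expand} converge locally uniformly to some $P_\infty\in V\otimes V'$, $P_\infty\neq0$.

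Put $h':=b(D)$. Since $D^*(\zeta_n)/D(\zeta_n)$ converges to a derivative of $P_\infty$, Lemma \ref{l:regular}(i) gives $h'\ge b(D^*)>h-\varepsilon$. It also gives $b(D_{kl})=h'$ whenever $d_{kl}\ne0$. Therefore, by Lemma \ref{l:regular}(iii),
$$
\partial_z^k\partial_w^lP_\infty(t,t)=d_{kl}e^{h't},\quad k,l<N.
$$
The space $V\otimes V'$ is translation invariant, and its elements are determined by these $N^2$ derivatives at the origin. Hence $P_\infty(z+t,w+t)=e^{h't}P_\infty(z,w)$. As $P_\infty(\cdot,0)\in V$, we obtain
$$
P_\infty(z,w)=e^{h'w}P_\infty(z-w,0)=\mu\big(x\mapsto e^{xz-(x-h')w}\big),
$$
where $\mu\neq0$ has at most $N$ nodes $x_\nu$, counted with multiplicity, all of them among the $\alpha_j$. Since $P_\infty(0,\cdot)\in V'$, each $h'-x_\nu$ is one of the $\beta_j$. By the choice of $\varepsilon$ we get $h'=h$, and so $x_\nu\in I\cap(I+h)$.

Finally, analytic continuation of \eqref{e:null} gives $\sum_{k,l\ge0}(-1)^lm_k\ol{m_l}D_{kl}(\zeta_n)=0$. Divide by $D(\zeta_n)$. By \eqref{e:expand}, \eqref{e:der} and the choice of $p$, the series then has a summable majorant independent of $n$. In the limit we find $\sum_{k,l}m_k\ol{m_l}\,\mu\big(x^k(x-h)^l\big)=0$, which is the assertion.
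\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:masks}}]
Suppose that $K(x,y):=\sum_j\big(f_j(x)\ol{f_j(y)}-g_j(x)\ol{g_j(y)}\big)$ is nonzero. Its support is symmetric and is not contained in the diagonal, so $h\in(0,2]$. Apply Lemma \ref{l:edge} with $N=2s$ and $\mathcal M=\{1,m,\ldots,m^{N-1}\}$. We get $\mu(q\circ\tau_h)=0$ for all polynomials $q$ of degree less than $N$. But the values $\tau_h(x_\nu)$ are distinct and $\tau_h'(x_\nu)\ne0$. By Hermite interpolation, the derivatives of $q\circ\tau_h$ which occur in $\mu$ can be prescribed arbitrarily. Hence $\mu=0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{t:main}(i)}\label{s:unique}
For $m(x)=e^{i\kappa x^2}$ we have $\tau_h(x)=e^{i\kappa(2hx-h^2)}$. Its argument increases by $2\kappa h(2-h)\le2\kappa$ on $[h-1,1]$. For $\kappa<\pi$ the claim therefore follows from Theorem \ref{t:masks}.

Let $\kappa=\pi$, and let $f$ and $g$ have the same two images. Since $\|f\|_2=\|g\|_2$, we have to show that they are linearly dependent. Suppose they are not. Put $K(x,y):=f(x)\ol{f(y)}-g(x)\ol{g(y)}$, and let $I$ be the smallest closed interval containing both supports. Lemma \ref{l:edge} leads to the same contradiction as before unless $\tau_h$ fails to be injective on $I\cap(I+h)$. Hence $h=1$ and $I=[-1,1]$.

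For almost every $y$, the function $K(\cdot,y)\in\operatorname{span}\{f,g\}$ is supported in $[y-1,y+1]$. It is nonzero if $(f(y),g(y))\neq0$. Letting $y\to1$ and using that the span is finite-dimensional, we find a nonzero element $f_+$ of the span which is supported in $[0,1]$. Likewise there is $f_-$ supported in $[-1,0]$. These two functions form a basis, so $\pm1\in\supp f_\pm$. Since $h=1$, the expansion of $K$ in this basis has no mixed terms:
$$
K(x,y)=c_+f_+(x)\ol{f_+(y)}+c_-f_-(x)\ol{f_-(y)}.
$$
Equality of the images means that $\int K(x,x-t)\,dx$ and $\int K(x,x-t)e^{2i\kappa tx}\,dx$ vanish for all $t$. Subtract, divide by $t$, and let $t\to0$. Together with the case $t=0$, this gives
$$
c_+\int|f_+|^2+c_-\int|f_-|^2=0\qquad\text{and}\qquad c_+\int x|f_+|^2+c_-\int x|f_-|^2=0.
$$
The last two integrals have opposite signs. Thus $c_+=c_-=0$ and $K=0$, a contradiction.\qed

\section{Two Signals with the Same Images}\label{s:example}
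Let $\kappa>\pi$ and $n\in\N$. Choose $x_0>0$ so small that $\kappa x_0^2<\pi/2$ and $x_1:=(x_0^2+\pi/\kappa)^{1/2}<1$. Put
$$
\vphi(x):=\kappa(x^2-x_0^2),\qquad\gamma_j:=\frac1{2\kappa x_j},\qquad\delta:=x_1-x_0.
$$
The poles of $\cot\vphi$ in $[-x_0/2,x_1]$ are $x_0$ and $x_1$, with residues $\gamma_0>\gamma_1>0$. We shall construct a real meromorphic function $Q$ and two real even solutions $u_0,u_1$ of
$$
\wh{u\sin\vphi}=Q\cdot\wh{u\cos\vphi},
$$
with $u_j$ supported in $[-x_j,x_j]$. The two signals will be $u_1\pm iu_0$. We first solve this equation from $x_j$ towards the left (Lemma \ref{l:half}). Then we adjust the poles and residues of $Q$ so that both solutions can be reflected at the origin (Lemma \ref{l:tune}).

Let $J:=[-x_0/2,x_0/2]$. Fix a real $\theta\in C^\infty(\R)$ which vanishes to the left of $J$ and satisfies $\theta(x)+\theta(-x)=1$. Fix $\nu$ with $\pi\gamma_1\nu\ge2(n+2)$. We choose $r>0$ small, and then $X$ large in terms of $r$. Constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $r$ or $X$. Constants $C_r$ may depend on $r$, but not on $X$.

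Put $P_k:=Xe^{rk/\nu}$. A real sequence $(p_k,r_k)_{k\ge1}$ is called {\em admissible} if $|p_k-P_k|\le1/r$ and $|r_k-r|\le r^2$. All estimates below are uniform over admissible sequences. For $\Im\zeta<0$ define
$$
\Lambda(\zeta):=\sum_{k\ge1}r_k\log\frac{p_k-\zeta}{p_k+\zeta},\qquad
Q(\zeta):=\Lambda'(\zeta)=\sum_{k\ge1}r_k\Big(\frac1{\zeta-p_k}-\frac1{\zeta+p_k}\Big),
$$
and for $j=0,1$,
$$
E_j(\zeta):=e^{ix_j\zeta+i\gamma_j\Lambda(\zeta)},\qquad e_{jk}:=e^{ix_jp_k+i\gamma_j\Lambda(p_k-i)}.
$$
We work in the half-plane $H:=\{\Im\zeta\le-1\}$, whose boundary line is denoted by $L$. Let $L_k$ be the segment of $L$ on which $p_k$ is the nearest pole of $Q$.

The imaginary part of the $k$-th logarithm lies in $(0,\pi)$. It is $O(|\zeta|/p_k)$ for $|\zeta|\le p_k$, and $\pi+O(p_k/|\zeta|)$ for $|\zeta|>p_k$. Summing the geometric series gives
\begin{equation}\label{e:E}
|E_j(\zeta)|\asymp|e^{ix_j\zeta}|\exp\Big(-\pi\gamma_j\sum_{p_k<|\zeta|}r_k\Big).
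\end{equation}
Consequently, for $\zeta\in H$ and $t\in\R$,
\begin{equation}\label{e:slow}
|E_j(\zeta)|\le\frac{C|e^{ix_j\zeta}|}{(1+|\zeta|/X)^{n+2}},\qquad|E_j(\zeta+t)|\le C(1+|t|)^C|E_j(\zeta)|.
\end{equation}
The gaps between the poles grow with $X$. For large $X$ we thus have
\begin{equation}\label{e:e}
|e_{jk}|=\exp\Big(-\pi\gamma_j\sum_{l<k}r_l+O(r)\Big),\qquad|E_j|\asymp|e_{jk}|\ \text{ on }L_k.
\end{equation}
After the term of the nearest pole is removed, $Q$ is bounded by $C_r(X+|\zeta|)^{-1}$ and $Q'$ by $C_r(X+|\zeta|)^{-2}$. So for large $X$ the weight
$$
q(\zeta):=\frac r{\dist(\zeta,\{\pm p_k:k\ge1\})}+(X+|\zeta|)^{-2/3}
$$
satisfies, on $H$,
\begin{equation}\label{e:q}
|Q|\le2q\le4r,\qquad q(\zeta')\le(1+|\zeta-\zeta'|)q(\zeta),\qquad\int q^2\,|d\zeta|\le Cr^2.
\end{equation}
Here the integral is taken over any $L_k$ or any vertical half-line in $H$. Moreover, $q\le r^2$ at the endpoints of each $L_k$.

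\begin{lem}\label{l:half}
For every admissible sequence there are real functions $y_j,z_j\in C^n(\R)$, $j=0,1$, with $\max\supp y_j=x_j$, such that
\begin{equation}\label{e:z}
z_j(x)=-2\sum_{k\ge1}r_k\int_x^\infty\sin(p_k(t-x))\,y_j(t)\,dt
\end{equation}
with locally uniform convergence, and
\begin{equation}\label{e:yz}
y_j\sin\vphi=z_j\cos\vphi\quad\text{on }[-x_0/2,\infty).
\end{equation}
The numbers $m_{jk}:=\int\theta(x)y_j(x)e^{ip_kx}\,dx$ satisfy
\begin{align}
m_{0k}&=e_{0k}+O(\sqrt r\,|e_{0k}|),\label{e:m0}\\
m_{1k}&=e_{1k}-2\pi\gamma_0e_{0k}\sum_{l<k}r_l\frac{e_{1l}}{e_{0l}}+O(\sqrt r\,|e_{1k}|).\label{e:m1}
\end{align}
They depend continuously on the admissible sequence in the product topology.
\end{lem}
\begin{proof}
We begin with $j=1$. Choose a real $b\in C_c^\infty(\R)$ with
\begin{equation}\label{e:cot}
\cot\vphi(x)=\frac{\gamma_0}{x-x_0}+\frac{\gamma_1}{x-x_1}+b(x)\quad\text{on }[-x_0/2,x_1],
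\end{equation}
and write $b=\wh\psi$ with a Schwartz function $\psi$. Consider the pairs $(\alpha,\rho)$ of functions which are holomorphic in the interior of $H$ and have the symmetry $F(-\ol\zeta)=\ol{F(\zeta)}$, and for which $\alpha,\alpha',\rho$ are continuous on $H$. Those with finite norm
$$
\|(\alpha,\rho)\|:=\|\alpha\|_\infty+\sqrt r\,\|\alpha'/q\|_\infty+\sqrt r\,\|\rho/(qE_1)\|_\infty
$$
form a real Banach space. For such a pair put
$$
\beta(\zeta):=i\gamma_0\int_{-i}^\zeta\frac{Q\,(E_1\alpha+\rho)}{E_0},\qquad Y:=E_1\alpha+E_0\beta+\rho.
$$
We shall solve the system
\begin{equation}\label{e:fix}
\alpha(\zeta)=1+i\gamma_1\int_{\zeta-i\infty}^\zeta\frac{Q\,(E_0\beta+\rho)}{E_1},\qquad\rho(\zeta)=\int_\R\psi(t)\,(QY)(\zeta+t)\,dt.
\end{equation}
All these operations preserve the symmetry.

Let $\|(\alpha,\rho)\|\le2$. We first estimate $\beta$ on $L$. We have $\int_Le^{i\delta\zeta}(\zeta-p_l)^{-1}d\zeta=2\pi ie^{i\delta p_l}$, and the tails of this integral are $O(|\zeta-p_l|^{-1})$. The remaining part of $Q$ is handled by one integration by parts. It follows that $Qe^{i\delta\zeta}$ has two primitives on $L_l$ which differ by $2\pi ir_le^{i\delta p_l}$, one being $O(q)$ to the left of $p_l-i$ and the other $O(q)$ to the right.

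With $\Gamma:=e^{i(\gamma_1-\gamma_0)\Lambda}$, the integrand of $\beta$ is $Qe^{i\delta\zeta}\Gamma\alpha+O(r^{-1/2}q^2|\Gamma|)$ on $L$. Also $(\Gamma\alpha)'=O(r^{-1/2}q|\Gamma|)$. Integrate by parts on both sides of $p_l-i$ and use \eqref{e:q}. This gives
$$
\int_{L_l}\frac{Q\,(E_1\alpha+\rho)}{E_0}=\frac{e_{1l}}{e_{0l}}\Big(2\pi ir_l\,\alpha(p_l-i)+O(r^{3/2})\Big).
$$
In the same way, the integral over any subsegment of $L_l$ is $O(r|e_{1l}/e_{0l}|)$. By \eqref{e:e} and $\gamma_0>\gamma_1$, we have $|e_{1l}/e_{0l}|\le Ce^{-cr(k-l)}|e_{1k}/e_{0k}|$ for $l\le k$. Hence
\begin{equation}\label{e:beta}
\beta(\zeta)=-2\pi\gamma_0\sum_{l<k}r_l\,\alpha(p_l-i)\frac{e_{1l}}{e_{0l}}+O\Big(\sqrt r\,\Big|\frac{e_{1k}}{e_{0k}}\Big|\Big),\quad\zeta\in L_k.
\end{equation}
Using the symmetry, we conclude that $R:=E_0\beta/E_1$ is $O(1)$ on all of $L$.

Along a half-line $\zeta=\xi-it$, $t\ge1$, the definition of $\beta$ gives $dR/dt=-(\delta+O(r))R+O(q)$. By \eqref{e:q}, therefore,
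$$
|R(\zeta)|\le C\big(e^{\delta\Im\zeta/2}+q(\zeta)\big)\quad\text{and}\quad|Y(\zeta)|\le C|E_1(\zeta)|,\qquad\zeta\in H.
$$
So the first integral in \eqref{e:fix} is $O(r)$, and its derivative is $O(q)$. The second one is $O(q|E_1|)$ by \eqref{e:slow} and \eqref{e:q}. Thus the linear part of \eqref{e:fix} has norm $O(\sqrt r)$. For small $r$ the Neumann series yields a solution of norm at most $2$, and $\alpha=1+O(r)$.

By \eqref{e:slow} and the Paley--Wiener theorem, each of $E_1\alpha$, $E_0\beta$, $\rho$ and $QY$ is the transform $\int v(x)e^{ix\zeta}dx$ of a real function $v\in C^n(\R)$ which vanishes for $x>x_1$. Call these functions $v_1$, $v_0$, $v_2$ and $z_1$, and put $y_1:=v_0+v_1+v_2$. Since $Y/E_1\to1$ along the negative imaginary axis, \eqref{e:E} shows that $\max\supp y_1=x_1$.

The function $Y(\zeta)/(\zeta-p)$ is the transform of $i\int_x^\infty e^{ip(t-x)}y_1(t)\,dt$. The partial sums of $Q$ are uniformly bounded on $L$, and $Y$ is integrable there. This gives \eqref{e:z}. Differentiating the equations for $\alpha$ and $\beta$, we find
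$$
(-i\partial-x_1)(E_1\alpha)=\gamma_1QY,\qquad(-i\partial-x_0)(E_0\beta)=\gamma_0QY.
$$
In other words, $(x-x_j)v_j=\gamma_jz_1$ for $j=0,1$. Also $v_2=bz_1$. Now \eqref{e:cot} gives \eqref{e:yz}.

Next, let $\beta_k:=-2\pi\gamma_0\sum_{l<k}r_le_{1l}/e_{0l}$. For $\zeta=p_k-i+t$ with $t\in\R$ we claim that
\begin{equation}\label{e:local}
Y(\zeta)=e_{1k}e^{ix_1(\zeta-p_k)}+\beta_ke_{0k}e^{ix_0(\zeta-p_k)}+O\big(\sqrt r\,(1+|t|)^C|e_{1k}|\big).
\end{equation}
For $|t|\le r^{-1/2}$ this follows from \eqref{e:beta}, since $\Lambda(\zeta)=\Lambda(p_k-i)+O(\sqrt r)$. For $|t|>r^{-1/2}$ it follows from \eqref{e:slow} and $|Y|\le C|E_1|$. By Parseval's identity,
$$
m_{1k}=\frac1{2\pi}\int_LY(\zeta)\,\wh\theta(p_k-\zeta)\,d\zeta.
$$
The kernel decreases rapidly, because $\theta(x)e^{-x}$ is a Schwartz function. Inserting \eqref{e:local} and using $\theta(x_0)=\theta(x_1)=1$, we obtain \eqref{e:m1}.

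If admissible sequences converge coordinatewise, then the functions $\Lambda$ converge locally uniformly, and the weights $q$ are comparable up to a factor $C_r$. By dominated convergence, the contribution of each term of the Neumann series to $m_{1k}$ converges. Since the series converges uniformly, $m_{1k}$ is continuous.

For $j=0$, choose $b$ with $\cot\vphi=\gamma_0/(x-x_0)+b$ on $[-x_0/2,x_0]$. Omit $\beta$, and replace $E_1,\gamma_1$ by $E_0,\gamma_0$. The same argument then gives $y_0$, $z_0$ and \eqref{e:m0}.
\end{proof}

\begin{lem}\label{l:tune}
There is an admissible sequence for which $y_0$ and $y_1$ are even on $J$ and
\begin{equation}\label{e:lock}
\int_0^\infty y_j(x)\cos(p_kx)\,dx=0,\qquad j=0,1,\quad k\ge1.
\end{equation}
\end{lem}
\begin{proof}
We use the phases of the $e_{jk}$ as parameters. Let $A_{jk}$ be a point of $\frac\pi2+2\pi\Z$ nearest to $x_jP_k-\gamma_jr\log P_k$. Given $s,t\in[-1,1]^\N$, define $p_k$ and $\lambda_k$ by
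$$
x_0p_k+\gamma_0\lambda_k=A_{0k}+s_k,\qquad x_1p_k+\gamma_1\lambda_k=A_{1k}+s_k+t_k.
$$
As $x_0\gamma_1\neq x_1\gamma_0$, this gives $p_k=P_k+O(1)$ and $\lambda_k=-r\log P_k+O(1)$.

Now define $(r_k)$ by the linear system $\Re\Lambda(p_k-i)=\lambda_k$, $k\ge1$. Its diagonal entries are $-\log P_k+O(1)$, and the absolute values of the other entries in a row add up to at most $C_r$. For large $X$ it has a unique bounded solution, given by a Neumann series, and $|r_k-r|\le C_r/\log X$. So we obtain an admissible sequence which depends continuously on $(s,t)$ in the product topology and satisfies
$$
e_{0k}=i|e_{0k}|e^{is_k},\qquad e_{1k}=i|e_{1k}|e^{i(s_k+t_k)}.
$$

Put $d:=\pi\gamma_0r$, $h_k:=|e_{1k}|\sin t_k$, and $\mu_k:=\Im(m_{1k}\ol{m_{0k}})/|m_{0k}|$. From \eqref{e:e} we get
$$
\frac{|e_{0k}|}{|e_{0l}|}=e^{-(d+O(r^2))(k-l)+O(r)}\qquad\text{and}\qquad\sum_{l\ge1}e^{-d|k-l|}|e_{1l}|\le\frac Cr|e_{1k}|.
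$$
Therefore \eqref{e:m0} and \eqref{e:m1} yield $\mu_k=(Mh)_k+O(\sqrt r\,|e_{1k}|)$, where
$$
(Mh)_k:=h_k-2d\sum_{l<k}e^{-d(k-l)}h_l.
$$
The matrix $M^TM$ has the diagonal entries $1+O(r)$ and the off-diagonal entries
$$
\Big(\frac{4d^2}{e^{2d}-1}-2d\Big)e^{-d|k-l|}=O\big(r^2e^{-d|k-l|}\big).
$$
Hence
$$
S_k:=-\frac{\Re m_{0k}}{|e_{0k}|}=\sin s_k+O(\sqrt r),\qquad T_k:=\frac{(M^T\mu)_k}{|e_{1k}|}=\sin t_k+O(\sqrt r).
$$
Since $|s-\sin s|\le1/6$ on $[-1,1]$, the map $(s,t)\mapsto(s-S,t-T)$ sends the compact convex set $[-1,1]^\N\times[-1,1]^\N$ into itself. It is continuous, so by the Schauder--Tychonoff theorem it has a fixed point. From now on we work at this point.

Here $S=0$, so $m_{0k}=i|m_{0k}|$ and $\mu_k=-\Re m_{1k}$. Also $M^T\mu=0$. Comparing two consecutive rows gives $\mu_k=e^{-d}(1+2d)\mu_{k+1}$. Thus, for some $\omega\in\R$,
\begin{equation}\label{e:geo}
\Re m_{0k}=0,\qquad\Re m_{1k}=\omega\vartheta^k,\qquad\vartheta:=\frac{e^d}{1+2d}=e^{-d+O(d^2)}.
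\end{equation}
It remains to show that $\omega=0$ and to remove the cutoff $\theta$.

For $x\in J$, formula \eqref{e:z} reads
$$
z_j(x)=-2\sum_kr_k\Im\big(m_{jk}e^{-ip_kx}\big)+(By_j)(x),
$$
where
$$
(By)(x):=-2\sum_kr_k\int_J\big(\mathbf 1_{\{t>x\}}-\theta(t)\big)\sin(p_k(t-x))\,y(t)\,dt.
$$
The operator $B$ has norm $O(r)$ on $L^2(J)$. For the term with the indicator this holds because $|Q|\le4r$ on $L$. For the term with $\theta$ it follows from Bessel's inequality for the separated frequencies $\pm p_k$. Since $\theta(t)+\theta(-t)=1$, the operator $B$ commutes with the reflection $x\mapsto-x$. On $J$ we have $y_j=z_j\cot\vphi$, and $\cot\vphi$ is even and bounded there. For small $r$ it follows that
\begin{equation}\label{e:odd}
\|y_j\|_{L^2(J)}\le Cr\|m_j\|,\qquad\|y_j^{\rm odd}\|_{L^2(J)}\le Cr\|\Re m_j\|,
\end{equation}
where $m_j=(m_{jk})_k$, the norms on the right are those of $\ell^2$, and $y_j^{\rm odd}$ is the odd part of $y_j$.

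Put $n_{jk}:=\int_0^\infty y_j(x)e^{ip_kx}dx$. The function $\mathbf 1_{(0,\infty)}-\theta$ is odd and supported in $J$. So \eqref{e:odd} and Bessel's inequality give
\begin{equation}\label{e:nm}
\|n_j-m_j\|\le Cr\|m_j\|,\qquad\|\Re n_j-\Re m_j\|\le Cr\|\Re m_j\|.
\end{equation}
In particular, $\Re n_0=0$. By \eqref{e:yz} we have $y_1z_0=z_1y_0$ on $[0,\infty)$. Integrating this identity and inserting \eqref{e:z}, we find
$$
0=\sum_kr_k\int_0^\infty\!\!\int_0^\infty\sin(p_k(t-x))\,y_1(x)y_0(t)\,dx\,dt=\sum_kr_k\Im n_{0k}\,\Re n_{1k}.
$$
By \eqref{e:geo} and \eqref{e:nm}, this implies
$$
|\omega|\sum_kr_k|m_{0k}|\vartheta^k\le Cr^2|\omega|\,\|m_0\|\,\|(\vartheta^k)_k\|.
$$
Both $|m_{0k}|$ and $\vartheta^k$ lie between $ce^{-2dk}$ and $Ce^{-dk/2}$. So the left hand side is at least $c|\omega|$, and the right hand side is at most $Cr|\omega|$. For small $r$ we conclude that $\omega=0$. Thus $\Re m_0=\Re m_1=0$, and the lemma follows from \eqref{e:odd} and \eqref{e:nm}.
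\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:main}(ii)}]
Take the sequence from Lemma \ref{l:tune}. On $J$, both $y_j$ and $z_j=y_j\tan\vphi$ are even. Hence $\widetilde y_j(x):=y_j(|x|)$ and $\widetilde z_j(x):=z_j(|x|)$ belong to $C^n(\R)$. They are supported in $[-x_j,x_j]$ and satisfy \eqref{e:yz} on $\R$.

By \eqref{e:lock}, the real function $Y_j:=\wh{\widetilde y_j}$ vanishes at all points $\pm p_k$. Consequently, the function $x\mapsto\int_x^\infty\sin(p_k(t-x))\,\widetilde y_j(t)\,dt$ is even. So \eqref{e:z} holds for $\widetilde y_j$ and $\widetilde z_j$, uniformly on $\R$, and all its terms are supported in $[-x_j,x_j]$. Taking Fourier transforms term by term gives $\wh{\widetilde z_j}=QY_j$ on $\R$, away from the poles of $Q$.

Now put
$$
u_j:=\widetilde y_j\cos\vphi+\widetilde z_j\sin\vphi,\qquad f:=u_1+iu_0,\qquad g:=u_1-iu_0.
$$
By \eqref{e:yz} we have $u_je^{i\vphi}=\widetilde y_j+i\widetilde z_j$. In particular, $\max\supp u_j=x_j$, so $f$ and $g$ are linearly independent. As $u_0$ and $u_1$ are real and even, their Fourier transforms are real, and $I_0f=I_0g$. Finally, the Fourier transform of $u_je^{\pm i\vphi}$ is $(1\pm iQ)Y_j$. Therefore
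$$
I_{\pm\kappa}f=(1+Q^2)(Y_0^2+Y_1^2)=I_{\pm\kappa}g
$$
away from the poles of $Q$, and by continuity the images agree everywhere.
\end{proof}

\end{document}
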